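# Client Drift Has Two Curvatures: Tight Round Complexity of Local SGD with Lazy Adaptive Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous SGD needs only an upper bound $L$ on the curvature of the loss, and the convergence theorem of Local AdaAlter is stated under that condition. We show that it then fails for every synchronization period $H\ge2$, and we determine the correct dependence on curvature. Let the local curvatures lie in $[-\mu,L]$, the gradients be bounded by $\rho$, and the initial gap be $\Delta$. To reach a small gradient norm $\varepsilon$, Local AdaAlter and other methods with decaying learning rates need $\Omega(\max\{L,\mu\}\Delta\rho/\varepsilon^3)$ communication rounds. The optimum over lazily adapted learning rates is $\Theta(\sqrt{L\mu}\,\Delta\rho/\varepsilon^3)$. It is attained by repeated warm-up when $\mu\ge L$, and by the same schedule run backwards when $\mu<L$.

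## 1 Introduction

Local SGD saves communication by averaging the models of $n$ workers only once every $H$ iterations. When the workers hold different data, their models drift apart between averages, and this drift limits the learning rate. Local AdaAlter, proposed by Xie et al. [18], adds AdaGrad-type learning rates whose denominators are refreshed only at synchronization. Its guarantee on the mean squared gradient norm has the drift term $\mathcal O(\eta^2L^2H^2\log T/\sqrt T)$.

The smoothness assumption displayed in [18] is one-sided: it bounds each loss from above by a quadratic. This is enough for $H=1$. The estimate of the drift, however, uses Lipschitz gradients, which also bound the curvature from below. The two bounds can be far apart. A soft minimum of smooth losses, as in clustering, keeps its upper curvature as the temperature falls, while its negative curvature can grow without limit. A soft maximum does the opposite.

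In this paper, we ask which of the two curvatures local steps pay for, and how far the choice of learning rates can lower the cost. We prove three results.

- Decaying learning rates, including those of Local AdaAlter, pay for the **larger** curvature. Under the one-sided assumption alone, there is no convergence rate.
- General lazy learning rates, with or without warm-up, pay at least for the **geometric mean** of the two curvatures.
- A cyclic schedule matches the second bound up to a constant. At fixed accuracy, it reduces the dependence on the larger curvature from linear to polylogarithmic.

## 2 Related work

With a constant learning rate and $\Lambda$-Lipschitz gradients, drift contributes $\mathcal O(\Lambda\Delta\rho/\varepsilon^3)$ rounds to the complexity of local SGD [19]. The closest upper bounds to ours are those of Cheng and Glasgow [7] and Luo et al. [14], who study the weakly convex case $\mu\le L$ without assuming bounded gradients. There, weak convexity improves the optimization term, but the drift terms still scale with $L$.

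The lower bounds of [10, 15, 17] concern convex problems and a fixed learning rate, and Fradin et al. [9] note the lack of a non-convex counterpart. As in [10], our examples create bias through a change of curvature. Chen et al. [6] show that unsynchronized denominators can cause divergence. In our examples the denominators are synchronized.

Geometric means of curvature bounds are known in accelerated and variance-reduced serial optimization [2, 5]. Allen-Zhu [3] exploits weak convexity by recursive regularization, whereas we change only the learning rate. Restarted schedules were popularized by [13], and warm-up has been explained by upper curvature that falls during training [1]. Our mechanism is different, since our curvature bounds are uniform.

Our upper bound borrows three tools: inexact oracles [8], the evolution variational inequality for gradient flows [4], and the use of an iterate as the comparison point in last-iterate analysis [11, 16].

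## 3 Problem formulation

We minimize $F=\frac1n\sum_{i\in[n]}F_i$ over $\mathbb R^d$. Worker $i$ computes stochastic gradients of $F_i$, and the $F_i$ may differ. A problem includes its initial point $x_0$. We count the rounds needed to reach $\|\nabla F\|\le\varepsilon$.

| Notation | Description |
|---|---|
| $H,\ R,\ T=RH$ | Iterations per round, number of rounds, number of iterations |
| $t'=\operatorname{mod}(t-1,H)+1$ | Position of iteration $t$ in its round |
| $x_{i,t},\ \bar x_t$ | Model of worker $i$, and the average over workers |
| $G_{i,t}$ | Stochastic gradient of $F_i$ at $x_{i,t-1}$ |
| $B_t^2$ | Accumulator $\frac1n\sum_i\sum_{s\le t}G_{i,s}\circ G_{i,s}$, with $\circ$ the coordinate-wise product |
| $\ell,\ \Lambda,\ \kappa$ | $\min\{L,\mu\},\ \max\{L,\mu\},\ \Lambda/\ell$ |
| $J$ | $\lceil\log_2(2\kappa)\rceil$ |

## 4 Methodology

We first define the methods covered by the lower bounds, and then the schedule that matches them.

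### 4.1 Preliminary

A **lazy rule** is a sequence of continuous functions $\phi_t:[0,\infty)\to(0,\infty)$ such that

$$\tfrac12\le\phi_{t+1}/\phi_t\le2\quad\text{whenever } t \text{ and } t+1 \text{ lie in the same round.}\tag{1}$$

All workers start at $x_0$ and perform

$$x_{i,t}\leftarrow x_{i,t-1}-\gamma_t\circ G_{i,t},\qquad(\gamma_t)_j=\phi_t\big((B^2_{t-t'})_j\big).$$

The models are averaged whenever $H$ divides $t$. The rule may depend on $T$, $H$, $n$, $\varepsilon$ and all problem constants. It is **decaying** if each $\phi_t$ is non-increasing and $\phi_{t+H}\le\phi_t$.

Constant functions $\phi_t$ give local SGD with a schedule. Local AdaAlter, with placeholder $\epsilon_0$, is

$$\phi_t(s)=\frac{\eta}{\sqrt{b_0^2+s+t'\epsilon_0^2}}.$$

This is a decaying lazy rule. With the linear warm-up used in the experiments of [18], it is still a lazy rule.

### 4.2 Cyclic local SGD

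A cycle has stages $j=0,\dots,J$. The learning rates in stage $j$ add up to $S_j=2^{j-J}/(8\ell)$.

> **Algorithm 1: Cyclic local SGD**
>
> **Input:** the number of cycles $M$ and the stage lengths $K_0,\dots,K_J$.
>
> 1. In each cycle, visit the stages in the order $0,\dots,J$ if $\mu\ge L$, and in the order $J,\dots,0$ if $\mu<L$.
> 2. In stage $j$, run $K_j$ rounds of local SGD with learning rate $S_j/(HK_j)$.
> 3. Choose a cycle uniformly. Choose $t$ uniformly among the first (if $\mu\ge L$) or last (if $\mu<L$) $\lfloor HK_0/2\rfloor$ iterations of its stage $0$. Return $\hat x=\bar x_{t-1}$.

Our stage lengths will satisfy $K_{j+1}\le2K_j$. Each cycle is therefore a warm-up if $\mu\ge L$, and a decay if $\mu<L$.

## 5 Theoretical analysis

We use two assumptions. All proofs are in Appendix A.

**Assumption 1 (Curvature).** Each $F_i$ is differentiable, and for constants $L,\mu>0$ and all $x,y$,

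$$-\frac\mu2\|y-x\|^2\le F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

In particular, $\nabla F_i$ is $\Lambda$-Lipschitz.

**Assumption 2 (Bounded gradients and gap).** Stochastic gradients use independent samples. At every point they are unbiased, have Euclidean norm at most $\rho$, and have variance at most $\sigma^2$. Also, $F(x_0)-\inf F\le\Delta$.

The lower bounds use exact gradients, so they hold for every $\sigma$. In both of them, $H\ge2$, $n$ is even, and

$$\varepsilon\le10^{-3}\min\{\rho,\sqrt{\ell\Delta}\}.\tag{2}$$

**Theorem 1 (Decaying rules pay for the larger curvature).** *Take a lazy rule whose learning rates in any one round sum to at most $\bar\Gamma=\Delta/(36\rho\varepsilon)$ in each coordinate. Suppose that either*

*(a) the rule is decaying and $R\le\dfrac{\Lambda\Delta\rho}{4\cdot10^4\,\varepsilon^3}$, or*

*(b) $\mu\ge L$ and $R\le\dfrac{\rho}{96\,\varepsilon}\ln\dfrac{\mu\Delta}{360\,\varepsilon^2}$.*

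*Then some problem satisfying Assumptions 1 and 2 has $\|\nabla F(\bar x_t)\|\ge\varepsilon$ for all $0\le t\le T$. Its dimension is $1$ if $\mu\ge L$, and $2$ otherwise.*

Part (a) matches the drift term for a constant learning rate [19]. Part (b) shows that warm-up cannot remove the dependence on $\mu$ entirely.

For Local AdaAlter with $\eta\le1/L$ and $b_0\ge1$, the learning rates in a round sum to at most $H/L$. Taking $\mu$ large in Theorem 1 gives the following.

**Corollary 1.** *Fix $L,\rho,\Delta$, a period $H\ge2$, an even $n$, and such parameters of Local AdaAlter. For every $T$, there is a one-dimensional problem satisfying Assumption 2 and the upper inequality of Assumption 1 on which*

$$|F'(\bar x_t)|\ge\min\Big\{\frac{\rho}{10^3},\ \frac{\sqrt{L\Delta}}{10^3},\ \frac{L\Delta}{36H\rho}\Big\}\qquad\text{for all }t\le T.$$

The explicit bound in the appendix of [18] tends to zero uniformly over these problems. It therefore does not hold under the assumption displayed there. The corollary does not contradict that bound when "smooth" is read as $\mu\le L$. Under this reading, Theorem 1(a) shows that Local AdaAlter needs $\Omega(L\Delta\rho/\varepsilon^3)$ rounds even when $\mu\ll L$.

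**Theorem 2 (General rules pay for the geometric mean).** *Let*

$$k=\min\Big\{\sqrt\kappa,\ \frac{\rho}{10^3\varepsilon},\ \frac{\sqrt{L\Delta}}{10^3\varepsilon}\Big\}.$$

*There is one problem in $\mathbb R^2$, satisfying Assumptions 1 and 2, on which every lazy rule with $\phi_t\le1/\ell$ has $\|\nabla F(\bar x_t)\|=\varepsilon$ for all $0\le t\le T$, provided that*

$$R\le\frac{k\,\ell\Delta\rho}{2\cdot10^4\,\varepsilon^3}.$$

For small $\varepsilon$ we have $k\ell=\sqrt{L\mu}$.

**Theorem 3 (Convergence of Algorithm 1).** *Let Assumptions 1 and 2 hold, with any $d,n,H\ge1$, and let $\varepsilon\le\min\{\rho,\sqrt{\ell\Delta}\}$. With the parameters (10), Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ in*

$$R=\mathcal O\left(\min\Big\{\frac{\sqrt{L\mu}\,\Delta\rho}{\varepsilon^3},\ \frac{J^2\ell\Delta\rho^2}{\varepsilon^4}\Big\}+\frac{J^3\ell\Delta\sigma^2}{nH\varepsilon^4}\right)$$

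*rounds. The hidden constant is universal.*

Under (2), Algorithm 1 obeys the learning-rate caps of both lower bounds. Suppose that $nH\ge\sigma^2/(\rho\varepsilon)$, so that each round draws enough samples. Since $J^3=\mathcal O(\sqrt\kappa)$, Theorems 2 and 3 then give the optimal round complexity

$$\Theta\big(\sqrt{L\mu}\,\Delta\rho/\varepsilon^3\big)\qquad\text{for }\varepsilon\le c\min\{\rho,\sqrt{L\Delta}\}/\sqrt\kappa,$$

where $c>0$ is universal. If $\rho^2\le L\Delta$, the two theorems also agree up to powers of $J$ throughout the range (2).

### 5.1 Discussion

**Why warm-up helps.** A round whose learning rates sum to $\Gamma$ moves the workers a distance of order $\Gamma\rho$. Their mean gradient still gives an upper model of $F$, with an error of order $\mu\Gamma^2\rho^2$ in function value. This error is harmless while it is smaller than the decrease already achieved in the cycle. After total learning rate $S$, that decrease is about $\varepsilon^2S$, so $\Gamma$ can grow to about $\varepsilon\sqrt{S/\mu}/\rho$. Positive curvature ends the argument at $S\approx1/L$, where $\Gamma\approx\varepsilon/(\sqrt{L\mu}\,\rho)$. Reversing time and replacing $F$ by $-F$ exchanges $L$ with $\mu$, and warm-up with decay.

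**Scope.** Some condition like (1) is needed, because a round with only one nonzero learning rate is a step of synchronous SGD. Control variates and separate server learning rates [12] lie outside our class. The lower bounds use an exactly chosen initial point, and we do not prove them for randomly perturbed methods.

## 6 Conclusion

The drift of local steps depends on both curvature bounds, so the guarantee of Local AdaAlter cannot rest on the upper bound alone. Decaying learning rates pay for the larger of the two. The best lazy rule pays for their geometric mean, and it needs no adaptivity beyond a cyclic schedule. It remains open whether this rate can be reached without knowing $L$ and $\mu$, and whether random perturbations can improve it.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $w=10\varepsilon/\Lambda$ and $D=\Delta/(18\varepsilon)$. Then $\rho\bar\Gamma=D/2$, and (2) gives $w\le D$. Define

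$$\psi(x)=\begin{cases}\varepsilon,&x\le0,\\ \varepsilon-\Lambda x,&0\le x\le w,\\ -9\varepsilon,&x\ge w.\end{cases}$$

Let $U(0)=0$. If $\mu\ge L$, set $U'(x)=\psi(x)$, so that $U$ is concave. If $\mu<L$, set $U'(x)=\psi(-x)$, so that $U$ is convex. Call the closed half-line on which $U'=\varepsilon$ the *safe side*.

Half of the workers hold $U(x)-\rho x/4$, and the others hold $U(x)+\rho x/4$. Since $|U'|\le\rho/8$, the two groups move in opposite directions, with gradient magnitudes in $[\rho/8,3\rho/8]$. Write $z_r=\bar x_{rH}$, and let $\Gamma_r$ be the sum of the learning rates in round $r$. For a decaying rule, $\Gamma_r$ is non-increasing, because the accumulator is non-decreasing.

**Lemma 1.** *Suppose that $z_r$ is on the safe side.*

*(i) Throughout round $r+1$, we have $z_r-\varepsilon\Gamma_{r+1}\le\bar x_t\le\max\{z_r,z_{r+1}\}$.*

*(ii) If $\Gamma_{r+1}\ge96(w+|z_r|)/\rho$, then $z_{r+1}>z_r$.*

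*Proof.* One group stays on the safe side. The other moves toward the transition and sees a non-increasing sequence of values $p_t\in[-9\varepsilon,\varepsilon]$ of $U'$. The linear terms cancel in the average, so

$$\bar x_t-\bar x_{t-1}=-\gamma_t(\varepsilon+p_t)/2.$$

These increments are at least $-\varepsilon\gamma_t$, and their sign can change only from negative to positive. This proves (i).

For (ii), write $\Gamma=\Gamma_{r+1}$ and consider the steps with $p_t>-9\varepsilon$. Apart from the last of them, their learning rates sum to at most $8(w+|z_r|)/\rho\le\Gamma/12$. Any single learning rate is at most $2\Gamma/3$, by (1) and $H\ge2$. These steps therefore have total learning rate at most $3\Gamma/4$. Every other step has increment $4\varepsilon\gamma_t$. Hence $z_{r+1}-z_r\ge-\frac34\varepsilon\Gamma+\varepsilon\Gamma>0$. ∎

**The case $\mu\ge L$.** The safe side is $x\le0$. We first run the method on $U$ and truncate $U$ afterwards.

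If $z_r<-D/2$, no worker reaches $0$ in the next round. The sequence $z_r,z_{r+1},\dots$ is then decreasing.

The quantity $\max_{0\le r\le R}z_r$ is a continuous function of $x_0$. It is negative for $x_0<-D/2$ and non-negative for $x_0=0$. Choose $x_0\le0$ at which it is zero, and let $z_{r^*}=0$. By Lemma 1(i), $\bar x_t\le0$ for all $t\le T$, so $U'(\bar x_t)=\varepsilon$.

We claim that $z_r\ge-D/2$ for all $r\le R$. For $r\le r^*$, this holds because the sequence could not otherwise reach $0$. For $r^*<r\le R$, we use the hypothesis.

- Under (a), $z_{r^*+1}\le z_{r^*}$ and Lemma 1(ii) force $\Gamma_{r^*+1}<96w/\rho$. All later rounds obey the same bound. Lemma 1(i) gives $|z_r|\le96\varepsilon wR/\rho\le D/2$.
- Under (b), each round either decreases $|z_r|$ or has $\Gamma_{r+1}<96(w+|z_r|)/\rho$. In both cases $w+|z_{r+1}|\le(1+96\varepsilon/\rho)(w+|z_r|)$. Starting from $r^*$, we get $|z_r|\le we^{96\varepsilon R/\rho}\le D/2$.

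All local iterates therefore lie in $[-D,D]$. Let $F=U$ on this interval. Outside it, let $F'$ return linearly to zero with slope $L$ and then remain zero. Replacing $U$ by $F$ leaves the trajectory unchanged. We have $-\mu\le F''\le L$ almost everywhere and $F(x_0)\le0$. Finally,

$$\inf F\ge-9\varepsilon D-\frac{81\varepsilon^2}{2L}\ge-\Delta.$$

**The case $\mu<L$.** Only (a) applies, and the safe side is $x\ge0$. Start at $z_0=\varepsilon\bar\Gamma$. Call round $r$ *large* if $\Gamma_r\ge192w/\rho$. The large rounds form an initial segment $1,\dots,r_0$, with $0\le r_0\le R$.

We show by induction that $z_r\ge\varepsilon\Gamma_{r+1}$ for $r<r_0$. This holds for $r=0$. Assume it for some $r<r_0$.

- If $z_r\ge2\varepsilon\Gamma_{r+1}$, Lemma 1(i) gives $z_{r+1}\ge\varepsilon\Gamma_{r+1}$.
- Otherwise, $96(w+z_r)/\rho\le(\frac12+192\varepsilon/\rho)\Gamma_{r+1}\le\Gamma_{r+1}$. Lemma 1(ii) gives $z_{r+1}>z_r\ge\varepsilon\Gamma_{r+1}$.

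Since $\Gamma_r$ is non-increasing, the induction continues. By Lemma 1(i), $U'(\bar x_t)=\varepsilon$ throughout the large rounds.

To cover the remaining rounds, add a second coordinate $v$. Let $V'$ be continuous, equal to $-\varepsilon$ on $[D,3D]$, zero outside $[0,4D]$, and linear on the two intervals between. Then $|V''|\le\varepsilon/D\le\ell$, and $V$ varies by $\Delta/6$ in total. Add $V(v)\mp\rho v/2$ to the losses of the two groups.

The coordinates evolve independently, and the gradients have norm at most $\rho$. The second coordinate always has the larger gradient magnitude. It therefore has the larger accumulator, and its learning rate is at most that of the first.

The map $v_0\mapsto\bar v_{r_0H}$ is continuous and differs from the identity by at most $\varepsilon\bar\Gamma r_0$. It is therefore onto, and we choose $v_0$ with $\bar v_{r_0H}=2D$. For $r_0H\le t\le T$,

$$|\bar v_t-2D|\le192\varepsilon wR/\rho\le D,$$

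so $V'(\bar v_t)=-\varepsilon$. The initial gap of $F=U+V$ is at most $\varepsilon^2\bar\Gamma+\varepsilon^2/(2L)+\Delta/6\le\Delta$. ∎

### A.2 Proof of Theorem 2

The average will move along a line of constant slope. Workers that drift away from this line meet a sequence of barriers.

**Construction.** Use the orthonormal coordinates $u=((x)_1-(x)_2)/\sqrt2$ and $v=((x)_1+(x)_2)/\sqrt2$. By (2), $k\ge1$. In this proof, set

$$\lambda=100\varepsilon/\ell,\qquad w=\lambda/k,\qquad D=\Delta/(2\varepsilon).$$

Define three functions, each vanishing at $0$:

- $\chi(s)=\sin^2s$ for $|s|\le\pi/2$, and $\chi(s)=1$ otherwise.
- $q$ is even, with $q'(u)=k^2\ell u/2$ on $[0,2w]$ and $q'(u)=\max\{0,\ k^2\ell w-\ell(u-2w)\}$ for $u\ge2w$.
- $V'(v)=-\varepsilon$ for $v\le D$, and $V'(v)=\min\{0,\ -\varepsilon+\ell(v-D)/2\}$ for $v\ge D$.

Let $\varsigma=1$ if $L\ge\mu$, and $\varsigma=-1$ otherwise. Put

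$$F(u,v)=V(v)+\varsigma q(u)+P(u,v),\qquad P(u,v)=10\varepsilon\lambda\,\chi(u/w)\sin(v/\lambda).$$

Half of the workers hold $F-\rho u/2$, and the others hold $F+\rho u/2$. The initial point is the origin.

**Assumption 1.** The gradient of $F$ is Lipschitz, so it suffices to bound the Hessian almost everywhere. From $|\chi|,|\chi'|\le1$ and $|\chi''|\le2$, we get

$$|P_{uu}|\le0.2k^2\ell,\qquad|P_{uv}|\le0.1k\ell,\qquad|P_{vv}|\le0.1\ell.$$

The quadratic form of $\nabla^2P$ at a vector $(a,b)$ is thus at most $0.3k^2\ell a^2+0.2\ell b^2$ in absolute value. For $|u|<2w$, the form of $\varsigma\nabla^2F$ lies between

$$0.2k^2\ell a^2-0.7\ell b^2\qquad\text{and}\qquad0.8k^2\ell a^2+0.7\ell b^2.$$

For $|u|>2w$, the Hessian is diagonal with entries in $[-\ell,\ell]$. Since $k^2\ell\le\Lambda$, we obtain $-\ell I\preceq\varsigma\nabla^2F\preceq\Lambda I$, which is Assumption 1.

**Assumption 2.** We have $|F_u|\le110k\varepsilon\le0.11\rho$ and $|F_v|\le11\varepsilon$. The local gradients therefore have norm at most $\rho$.

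For the gap, $V\ge-\Delta/2-\varepsilon^2/\ell$ and $|P|\le10^3\varepsilon^2/\ell\le10^{-3}\Delta$. The term $\varsigma q$ can be negative only if $\ell=L$, and then $q\le1.5\cdot10^4k^2\varepsilon^2/L\le0.015\Delta$. Hence $F(0)-\inf F\le\Delta$.

**Symmetry.** Swapping the two original coordinates maps $u$ to $-u$ and exchanges the two local losses. By induction on $t$, the two accumulators are equal, the learning rate is a scalar $\gamma_t$, and the groups are at $(\pm u_t,v_t)$. The average is $(0,v_t)$, where the gradient has norm $\varepsilon$ as long as $v_t\le D$.

In each round, $u_t$ starts at $0$ and increases by at least $\gamma_t\rho/4$ per step. While $v_{t-1}\le D$,

$$v_t-v_{t-1}=\gamma_t\varepsilon\big[1-10\chi(u_{t-1}/w)\cos(v_{t-1}/\lambda)\big].\tag{3}$$

Every step changes $v$ by at most $11\varepsilon/\ell=0.11\lambda$.

**Crossing one barrier.** A *barrier* is an interval $[(2\pi m-1)\lambda,(2\pi m+1)\lambda]\subset[0,D]$, with $m\ge1$ an integer. Since $D/\lambda\ge5000$, there are at least $D/(7\lambda)=\ell\Delta/(1400\varepsilon^2)$ barriers.

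Suppose that $v_t>D$ for some $t\le T$. For each barrier, take the first time that $v$ exceeds its right end, and the last entry into the barrier before that time. This gives a block of consecutive steps that all start inside the barrier and together advance $v$ by at least $1.89\lambda$.

Call step $t$ *early* if $u_{t-1}<2w$, and *late* otherwise. Inside a barrier, the cosine in (3) exceeds $1/2$. An early step of the block thus advances $v$ by at most $\varepsilon\gamma_t$, and a late step by at most $-4\varepsilon\gamma_t$.

The early steps form an initial segment of their round. Apart from the last of them, their learning rates sum to at most $\tau=8w/\rho$. There are two cases.

- If a round has at least two early steps, (1) bounds the learning rate of the last one by $2\tau$. The round contributes at most $3\varepsilon\tau$ to the block.
- Otherwise, only its first step is early. If that step is in the block, then by (1) the second step cancels its advance, unless the block ends first. This exception occurs at most once per block and contributes at most $\varepsilon/\ell=0.01\lambda$.

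The block therefore meets at least $1.88\lambda/(3\varepsilon\tau)\ge k\rho/(13\varepsilon)$ rounds. As $k\rho/\varepsilon\ge10^3$, it contains at least $k\rho/(14\varepsilon)$ round boundaries in its interior.

Blocks of different barriers are disjoint. Hence $R\ge k\ell\Delta\rho/(19600\,\varepsilon^3)$, contrary to the hypothesis. ∎

### A.3 Proof of Theorem 3

Let $\nu=\sigma^2/n$, $N_j=HK_j$ and $N=\sum_jN_j$. Assume that $K_j\ge16J$ for all $j$, and define

$$\mathcal E_j=\rho^2\min\Big\{\frac{\Lambda S_j}{K_j^2},\ \frac1{K_j}\Big\}+\frac{J\nu}{N_j}.$$

**A common form for both cases.** Fix a cycle and number its averages $\bar x_0,\dots,\bar x_N$.

- If $\mu\ge L$, put $\Phi_i=F_i$ and $y_t=\bar x_t$.
- If $\mu<L$, put $\Phi_i=-F_i$ and $y_t=\bar x_{N-t}$.

In both cases, $\Phi_i$ has curvature in $[-\Lambda,\ell]$, and the sequence $y_t$ passes through the stages in the order $0,\dots,J$. Write $\Phi=\frac1n\sum_i\Phi_i$. For a step $t$ in stage $j$,

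$$y_{t+1}=y_t-\beta_t(g_t+\xi_t),\qquad\beta_t=S_j/N_j,\qquad g_t=\frac1n\sum_i\nabla\Phi_i(p_{i,t}).$$

Here $p_{i,t}$ are the points queried by the workers in that step, and $\xi_t$ is the averaged noise with the appropriate sign. The $\xi_t$ are martingale differences in the order of execution, with $\mathbb E\|\xi_t\|^2\le\nu$.

The points $p_{i,t}$, $y_t$ and $y_{t+1}$ lie within $\rho S_j/K_j$ of the start of their round. They are thus within $\delta_j=2\rho S_j/K_j$ of one another.

Let $h_t=\mathbb E[\Phi(y_0)-\Phi(y_t)]$. In both cases, $h_{t+1}-h_t$ is the expected decrease of $F$ in the corresponding iteration. In particular, $h_N$ is its expected decrease over the cycle.

**Lemma 2.** *For a step $t$ in stage $j$, let $e_t=6\rho^2S_j\min\{\Lambda S_j/K_j^2,\ 1/K_j\}$. Then, for all $y$,*

$$\Phi(y)\le\Phi(y_t)+\langle g_t,y-y_t\rangle+\ell\|y-y_t\|^2+e_t.$$

*Proof.* Write $p=p_{i,t}$. The upper curvature bound gives

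$$\Phi_i(y)\le\Phi_i(p)+\langle\nabla\Phi_i(p),y-p\rangle+\ell\|y-y_t\|^2+\ell\delta_j^2.$$

The lower curvature bound and $\|\nabla\Phi_i\|\le\rho$ give

$$\Phi_i(p)+\langle\nabla\Phi_i(p),y_t-p\rangle\le\Phi_i(y_t)+\min\{\Lambda\delta_j^2/2,\ 2\rho\delta_j\}.$$

Combine the two inequalities, average over $i$, and use $\ell\le\Lambda$ and $\ell S_j\le1/8$. ∎

We now introduce deterministic weights:

$$\omega_0=1,\qquad\omega_{t+1}=\frac{\omega_t}{1-2\ell\beta_t},\qquad a_t=2\beta_t\omega_{t+1},\qquad A_s=\sum_{t<s}a_t.$$

Then $\omega_s=1+\ell A_s$. Since $\sum_t\beta_t\le1/(4\ell)$, we have $\omega_s\le2$. Consequently,

$$2\beta_t\le a_t\le4\beta_t,\qquad\tfrac14\le\ell A_N\le1.\tag{4}$$

Set $\theta=1/(8J)$ and

$$I_s=\sum_{t<s}a_th_t,\qquad W_s=\sum_{t<s}\big(a_te_t+3J\nu a_t^2\big),\qquad c_s=1+\frac{1-\theta}{\omega_s+\theta}.$$

Note that $1\le c_s\le2$ and $2-c_s\le2\theta+\ell A_s$. The next lemma says that, up to errors, the current decrease is $c_s$ times its past average.

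**Lemma 3.** *For $1\le s\le N$, we have $A_sh_s\ge c_s(I_s-W_s)$.*

*Proof.* Expand $\|y_{t+1}-y\|^2$, drop the squared step, and apply Lemma 2:

$$\|y_{t+1}-y\|^2\ge(1-2\ell\beta_t)\|y_t-y\|^2+2\beta_t\big[\Phi(y)-\Phi(y_t)-e_t+\langle\xi_t,y-y_t\rangle\big].$$

Multiply by $\omega_{t+1}$ and sum. On every sample path and for every $y$,

$$\omega_s\|y_s-y\|^2-\|y_0-y\|^2\ge\sum_{t<s}a_t\big[\Phi(y)-\Phi(y_t)-e_t+\langle\xi_t,y-y_t\rangle\big].\tag{5}$$

Let $Q=\mathbb E\|y_s-y_0\|^2$ and $X=\nu\sum_{t<s}a_t^2$. We claim that for both $y=y_0$ and $y=y_s$,

$$\mathbb E\sum_{t<s}a_t\langle\xi_t,y-y_t\rangle\ge-X-\sqrt{XQ}\ge-3JX-\theta Q.\tag{6}$$

First take the endpoint that is computed earlier. If $\mu\ge L$, this is $y_0$, and each term has mean zero. If $\mu<L$, it is $y_s$. In that case $y_s$, $y_{t+1}$ and $g_t$ are determined before $\xi_t$ is drawn, so

$$\mathbb E\langle\xi_t,y_s-y_t\rangle=-\beta_t\mathbb E\|\xi_t\|^2\ge-a_t\nu.$$

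The sum for this endpoint is therefore at least $-X$. Switching to the other endpoint changes it by $\pm\mathbb E\langle\sum_{t<s}a_t\xi_t,\ y_s-y_0\rangle$. The $\xi_t$ are uncorrelated, so this has magnitude at most $\sqrt{XQ}\le\theta Q+2JX$. This proves (6).

Taking expectations in (5) with $y=y_0$, and then with $y=y_s$, gives

$$(\omega_s+\theta)Q\ge I_s-W_s,\qquad A_sh_s\ge I_s-W_s+(1-\theta)Q.$$

Substitute the first inequality into the second. ∎

Let $Z_s=I_s/A_s^2$. We bound $Z_s$ from below at the end of stage $0$, and then show that the later stages preserve the bound.

**Stage 0.** Here $\Lambda S_0\le1/16$, and the learning rate is $\beta=S_0/N_0\le1/L$. Let $\hat y_t$ be whichever of $y_t,y_{t+1}$ is computed earlier. The mean $\bar g$ of the exact local gradients of the $F_i$ in this step is within $\Lambda\delta_0$ of $\nabla F(\hat y_t)$. By the upper inequality of Assumption 1,

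$$\begin{aligned}h_{t+1}-h_t&\ge\beta\,\mathbb E\langle\nabla F(\hat y_t),\bar g\rangle-\frac{L\beta^2}2\big(\mathbb E\|\bar g\|^2+\nu\big)\\&\ge\frac\beta2\big(\mathbb E\|\nabla F(\hat y_t)\|^2-\Lambda^2\delta_0^2-L\beta\nu\big)\\&\ge\frac\beta2\big(\mathbb E\|\nabla F(\hat y_t)\|^2-\mathcal E_0\big).\end{aligned}$$

Let $m=\lfloor N_0/2\rfloor\ge N_0/3$ and $\mathcal G=\frac1m\sum_{t<m}\mathbb E\|\nabla F(\hat y_t)\|^2$. This is the expected squared gradient norm of the output when the present cycle is chosen.

For all $t\le N_0$, we have $h_t\ge-S_0\mathcal E_0/2$. For $m\le t\le N_0$, we have $h_t\ge S_0\mathcal G/6-S_0\mathcal E_0/2$. By (4), $\sum_{m\le t<N_0}a_t\ge S_0$ and $2S_0\le A_{N_0}\le4S_0$. Hence

$$Z_{N_0}\ge\mathcal G/96-\mathcal E_0/4.\tag{7}$$

**Stages $1,\dots,J$.** Let $\alpha_s=a_s/A_s$. We have $I_{s+1}=I_s+a_sh_s$ and $A_{s+1}=(1+\alpha_s)A_s$. Lemma 3 gives

$$Z_{s+1}\ge\pi_sZ_s-\frac{2\alpha_sW_s}{A_s^2},\qquad\pi_s=\frac{1+c_s\alpha_s}{(1+\alpha_s)^2}\in(0,1].\tag{8}$$

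Moreover,

$$1/\pi_s\le1+(2-c_s)\alpha_s+\alpha_s^2\le\exp\big(2\theta\alpha_s+\ell a_s+\alpha_s^2\big).$$

For $s$ in stage $j\ge1$, we have $A_s\ge2S_{j-1}=S_j$, so $\alpha_s\le4/N_j$. Each such stage contributes at most $4$ to $\sum\alpha_s$, and at most $16/N_j\le1/J$ to $\sum\alpha_s^2$. Together with (4), this yields $\prod_{N_0\le s<N}\pi_s\ge e^{-3}$.

By (4), stage $i$ contributes at most $48S_i^2\mathcal E_i$ to $W_s$. For $s$ in stage $j\ge1$, and also for $s=N$ with $j=J$, it follows that

$$\frac{W_s}{A_s^2}\le48\sum_{i\le j}4^{i-j}\mathcal E_i.$$

Both $\sum_{N_0\le s<N}\alpha_sW_s/A_s^2$ and $W_N/A_N^2$ are therefore $\mathcal O(\sum_j\mathcal E_j)$. Unroll (8), insert (7), and apply Lemma 3 at $s=N$:

$$\frac{h_N}{c_NA_N}\ge Z_N-\frac{W_N}{A_N^2}\ge\frac{e^{-3}}{96}\,\mathcal G-\mathcal O\Big(\sum_j\mathcal E_j\Big).$$

**Summing over cycles.** The number $c_NA_N\ge1/(4\ell)$ is the same in every cycle, and the values of $h_N$ sum to at most $\Delta$. Hence, for a universal $C\ge1$,

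$$\mathbb E\|\nabla F(\hat x)\|^2\le C\Big(\frac{\ell\Delta}M+\sum_{j=0}^J\mathcal E_j\Big).\tag{9}$$

Let $\bar\varepsilon=\varepsilon/(3\sqrt C)$ and choose

$$M=\Big\lceil\frac{\ell\Delta}{\bar\varepsilon^2}\Big\rceil,\qquad K_j=\Big\lceil16J+\frac{J^2\sigma^2}{nH\bar\varepsilon^2}+\min\Big\{2^{(j-J)/4}\frac{\sqrt\kappa\,\rho}{\bar\varepsilon},\ \frac{J\rho^2}{\bar\varepsilon^2}\Big\}\Big\rceil.\tag{10}$$

Since $\Lambda S_j\le\kappa2^{j-J}$, we have $\mathcal E_j\le(2^{(j-J)/2}+2/J)\bar\varepsilon^2$. Thus $\sum_j\mathcal E_j\le8\bar\varepsilon^2$, and the right side of (9) is at most $\varepsilon^2$.

The number of rounds is $M\sum_jK_j$, where $M=\mathcal O(\ell\Delta/\varepsilon^2)$ and

$$\sum_jK_j=\mathcal O\Big(J^2+\frac{J^3\sigma^2}{nH\varepsilon^2}+\min\Big\{\frac{\sqrt\kappa\,\rho}\varepsilon,\ \frac{J^2\rho^2}{\varepsilon^2}\Big\}\Big).$$

The minimum absorbs the term $J^2$, because $J^2=\mathcal O(\sqrt\kappa)$ and $\varepsilon\le\rho$. This gives the stated bound.

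Finally, (10) gives $K_{j+1}\le2K_j$ and $K_J\ge\rho/\varepsilon$. The learning rates in any round therefore sum to at most $S_J/K_J\le\varepsilon/(8\ell\rho)$. Under (2), this is below both $\bar\Gamma$ and $1/\ell$, as claimed in Section 5. ∎
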